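# Branch-and-bound for Gaussian 0/1 D-Optimality: sharp speed-ups and misleading root gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much branch-and-bound saves over complete enumeration on Gaussian instances of 0/1 D-optimality, for the standard upper bounds and for every branching rule. For saturated designs, whichever of the natural bound and the Γ-bound has the asymptotically larger root gap gives the smaller tree. For unsaturated designs, the logarithm of the speed-up has order $n^{1/2}$, $n^{2/3}$ or $n^{3/4}$, depending on the bound. We also find the second-order term of the largest maximal minor of a Gaussian matrix.

## 1 Introduction

Let $A\in\mathbb R^{n\times m}$ and $N:=\{1,\dots,n\}$, and let $A_S$ consist of the rows of $A$ indexed by $S$. The 0/1 D-Optimality problem is
$$z:=\max\{f(S):S\subseteq N,\ |S|=s\},\qquad f(S):=\operatorname{ldet}(A_S^\top A_S).\tag{D-Opt}$$

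Ponte, Fampa and Lee [20] solve D-Opt by branch-and-bound (B&B), using either the natural bound or their Γ-bound. They test on matrices with independent standard normal entries, mainly with $s=m$. In their runs, a bound that clearly wins at the root also gives the smaller tree. They suggest combining the two bounds, and bringing in the Data-Fusion bounds of [15,17] deep in the tree.

We ask how much each of these bounds saves over complete enumeration, and whether the root gap predicts it. Throughout, $A$ is Gaussian as above, $m\le s$, and
$$m/n\to\mu,\qquad s/n\to\sigma,\qquad 0<\mu\le\sigma<1 .$$
We set $\alpha:=-\log\sigma$, $\beta:=-\log(1-\sigma)$ and $H:=\sigma\alpha+(1-\sigma)\beta$. Writing the size of a B&B tree as $\binom ns e^{-L}$, we establish the following for every branching rule.

- For $s=m$, we have $L\sim\beta\sqrt{8Hn/\log n}$ for the natural bound and $L\sim\alpha\sqrt{8Hn/\log n}$ for the Γ-bound. This is exactly the reverse of their ranking at the root. Using both bounds adds the two exponents.
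- The implementation in [20] keeps the root factorization at all subproblems. Refactoring raises the order of $L$ from $\sqrt{n/\log n}$ to $\sqrt{n\log n}$ when $s=m$, and from $n^{1/2}$ to $n^{3/4}$ when $\mu<\sigma$.
- For $\mu<\sigma$, the order of $L$ is $n^{1/2}$ for the natural bound, $n^{2/3}$ for the spectral bound, and $n^{3/4}$ for the Hadamard, linx and Data-Fusion Γ-bounds.

Earlier comparisons of these bounds concern their values on one instance; see [15,20,21,22]. The closest work is [21, §4], which compares ways of bounding child subproblems, and [2], which reports smaller trees after refactoring in experiments on a related problem. Tree sizes for integer linear programs are analyzed in [5,11,12], for example. Extreme eigenvalues and singular values over submatrices of Gaussian matrices are studied in [13,23]. We know of no published asymptotics for $L$, or for the second-order term of $z$. The latter has the form familiar from the random-energy model [9], and our proof adapts the overlap method for directed polymers [3,7].

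**Organization.** In §2, we define the bounds and trees. In §3, we estimate the root bounds and $z$. In §4, we convert estimates of bounds into tree sizes. In §5 and §6, we treat $s=m$ and $\mu<\sigma$. The proof of Thm. 5 is in the Appendix.

**Notation.** We write $\lambda_i(M)$ and $d_i(M)$ for the $i$-th largest eigenvalue and diagonal entry, $\|M\|$ for the spectral norm, $M/M_{ii}$ for a Schur complement, and $\mathbf e$ for an all-ones vector. Positive constants $c,C$ do not depend on $n$. An event holds *w.h.p.* if its probability tends to 1, and *w.o.p.* if it fails with probability at most $\exp(-cn^{7/9})$ for large $n$. Constants and error terms are uniform over the subproblems considered. The symbol $\sim$ means that the ratio tends to 1 in probability. We ignore null events.

## 2 The bounds and their properties

### 2.1 The Γ-function

For $M\succeq0$, Nikolov's function [19] is $\Gamma_t(M):=\sum_{i\le\iota}\log\lambda_i+(t-\iota)\log\delta$. Here $\delta:=\frac1{t-\iota}\sum_{i>\iota}\lambda_i$, and $\iota<t$ is determined by $\lambda_\iota>\delta\ge\lambda_{\iota+1}$, with $\lambda_0:=\infty$.

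Let $\psi(u):=u$ for $u\le1$, and $\psi(u):=1+\log u$ for $u>1$. If $\operatorname{rank}M\ge t$, then
$$\Gamma_t(M)=\min_{\delta>0}\{t\log\delta-t+\operatorname{Tr}\psi(M/\delta)\}.\tag{1}$$
Indeed, the expression is convex in $\log\delta$ and stationary where $\sum_i\min\{\lambda_i/\delta,1\}=t$, which holds for the $\delta$ above. Because $\psi(u)\le u$,
$$\Gamma_t(M)\le t\log(\operatorname{Tr}M/t)\le\operatorname{Tr}M-t.\tag{2}$$
The first inequality is tight when $\lambda_1(M)\le\operatorname{Tr}M/t$.

### 2.2 Bounds for subproblems

A *subproblem* forces a set $F_1$ into $S$ and a disjoint set $F_0$ out of $S$. Its *type* is $(a,b):=(s-|F_1|,\,n-s-|F_0|)\ge0$, and it is *terminal* if $ab=0$. For a nonterminal subproblem, let
$$R:=N\setminus F_0,\quad F:=R\setminus F_1,\quad k:=|F|=a+b,\quad p:=b/k,$$
$$P:=I-A_F(A_R^\top A_R)^{-1}A_F^\top .$$
Then $f(R\setminus T)=f(R)+\operatorname{ldet}P_{T,T}$ for $T\subseteq F$. We write $P^0$ for the matrix $P$ of the root.

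The maxima below are over $y\in[0,1]^F$ with $\mathbf e^\top y=b$. We put $Y:=\operatorname{Diag}(y)$ and $X:=I-Y$, and $\tilde Y$ extends $Y$ by ones on $F_0$ and zeros on $F_1$.

- The *natural bound* is $\mathcal B_{\mathcal N}:=\max\operatorname{ldet}(A^\top(I-\tilde Y)A)=f(R)+\max\operatorname{ldet}(I-Y^{1/2}(I-P)Y^{1/2})$.
- The *Γ-bound*, as implemented in [20], is $\mathcal B_\Gamma:=f(N)+\max\Gamma_{n-s}(\tilde Y^{1/2}P^0\tilde Y^{1/2})$.
- The *refactored Γ-bound* is $\mathcal B_{\mathrm r\Gamma}:=f(R)+\max\Gamma_b(Y^{1/2}PY^{1/2})$. This is the Γ-bound after deleting the rows $F_0$. For $|F_1|\ge m$, it is the complementary Γ-bound for Data-Fusion.
- The *spectral bound* is $\mathcal B_{\mathcal S}:=f(R)+\sum_{i\le b}\log\lambda_i(P)$.
- The optimally scaled *linx bound* [1] is $\mathcal B_{\rm linx}:=f(R)+\frac12\inf_{\gamma>0}\max\{\operatorname{ldet}(\gamma PYP+X)-b\log\gamma\}$.
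- The *Hadamard bound* is $\mathcal B_{\mathcal H}:=f(F_1)+\sum_{i\le a}\log d_i(P^{-1})$.
- The *Data-Fusion Γ-bound* is $\mathcal B_{\rm Fu}:=f(F_1)+\max\Gamma_a(X^{1/2}P^{-1}X^{1/2})$.

The last two are $+\infty$ when $|F_1|<m$. We call a bound *monotone* if its value at a nonterminal child never exceeds its value at the parent. Comparisons of the following kind appear in [21, §4]; we include a proof.

**Lemma 1.** *All seven bounds are monotone, and $\mathcal B_{\mathrm r\Gamma}\le\mathcal B_\Gamma$.*

*Proof.* For $\mathcal B_{\mathcal N}$ and $\mathcal B_\Gamma$, branching shrinks the feasible region. For the others, adding $i$ to $F_1$ deletes row and column $i$ of $P$. Adding $i$ to $F_0$ replaces $(f(R),P,b)$ by $(f(R)+\log P_{ii},\,P/P_{ii},\,b-1)$. For $(f(F_1),P^{-1},a)$, the two operations are interchanged.

For the Γ-bounds, it therefore suffices to show that
$$\Gamma_t(M)\ge\log M_{ii}+\Gamma_{t-1}(M/M_{ii}).$$
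By continuity, assume $M\succ0$. The function $\psi_0(u):=\psi(u)-1-\log u$ is nonnegative and nonincreasing, and $\lambda_j(M/M_{ii})\ge\lambda_{j+1}(M)$. So $\operatorname{Tr}\psi_0(M/\delta)\ge\operatorname{Tr}\psi_0((M/M_{ii})/\delta)$ for every $\delta$. Now use (1) and $\det M=M_{ii}\det(M/M_{ii})$.

For $\mathcal B_{\mathcal H}$, a Schur complement does not increase diagonal entries. For $\mathcal B_{\mathcal S}$, write the sum as $\max\{\operatorname{ldet}Q^\top PQ:Q^\top Q=I_b\}$, and require the $i$-th unit vector to be orthogonal to, or one of, the columns of $Q$. For linx, the Cauchy–Binet formula gives
$$\det(\gamma PYP+X)=\sum_{|S|=|T|}\gamma^{|S|}(\det P_{S,T})^2\prod_{j\in T}y_j\prod_{j\in F\setminus S}(1-y_j).$$
Keeping only the terms with $i\notin S\cup T$ (when $y_i=0$), or with $i\in S\cap T$ (when $y_i=1$), gives the objective of the child. ∎

### 2.3 Trees

For a bound $\mathcal B$, a *$\mathcal B$-tree* is grown from the root as follows. A subproblem is a leaf if it is terminal or has $\mathcal B\le z$. Otherwise we branch on an index in $F$, chosen arbitrarily and with full knowledge of $A$. For such a tree $\mathcal T$, let
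$$L(\mathcal B):=\log\Big(\tbinom ns\big/|\mathcal T|\Big).$$
Every statement about $L(\mathcal B)$ is asserted for all $\mathcal B$-trees simultaneously.

**Remark 2.** Pruning against $z$ is the best that any local search could offer. Variable fixing is covered too. The proof of Lem. 1 compares the relaxations pointwise, so a dual solution that fixes a variable shows that the discarded child is a leaf. A run that solves $q$ subproblems thus expands to a tree with at most $(2n+1)q$ nodes, and this tree contains a $\mathcal B$-tree. So fixing increases $L$ by at most $O(\log n)$.

## 3 The root bounds and the optimal value

We use two groups of standard facts. First, let $\Pi$ be a uniformly distributed orthogonal projector of rank $\theta r$ on $\mathbb R^r$. Then
$$\mathbb E\Pi=\theta I,\qquad\operatorname{Var}\Pi_{ii}=\frac{2\theta(1-\theta)}{r+2},\qquad\mathbb E\Pi_{ij}^2=\frac{\theta(1-\theta)r}{(r-1)(r+2)}\quad(i\ne j).\tag{3}$$
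If $g$ is 1-Lipschitz in the Frobenius norm, concentration on $SO(r)$ (see [18, Chap. 5]) gives
$$\mathbb P(|g(\Pi)-\mathbb Eg(\Pi)|>u)\le2e^{-cru^2}.\tag{4}$$

Second, let $G$ be an $r\times q$ Gaussian matrix with $r\ge q\ge2$. By [8, Thm. II.13] and [14, Prop. 10.4],
$$\mathbb P\big(\text{some singular value of }G\text{ differs from }\sqrt r\text{ by more than }\sqrt q+u\big)\le2e^{-u^2/2},\tag{5}$$
$$\mathbb P\big(\sigma_{\min}(G)\le u(r-q+1)/(e\sqrt r)\big)\le u^{r-q+1}\qquad(0<u\le1).\tag{6}$$

**Lemma 3.** *Let $G$ be an $r\times q$ Gaussian matrix with $q\le r\le n$. Then $\operatorname{ldet}(G^\top G)-\log\frac{r!}{(r-q)!}$ is w.o.p. at most $n^{4/9}$. If $r-q\ge n^{2/5}$, it is also w.o.p. at least $-n^{4/9}$.*

*Proof.* By Gram–Schmidt, the difference is a sum of independent variables $\log(\chi_j^2/j)$ over $r-q<j\le r$. The function $\lambda\mapsto\log\mathbb E(\chi_j^2/j)^\lambda$ vanishes at 0 and 1. Its second derivative is the trigamma function at $j/2+\lambda$. Hence
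$$\log\mathbb E(\chi_j^2/j)^\lambda\le C\lambda^2/j\qquad(|\lambda|\ge1,\ \lambda\ge-j/4).\tag{7}$$
Apply Markov's inequality with $\lambda=\pm n^{1/3}$. ∎

**Proposition 4.** *At the root, $(\mathcal B_\Gamma-\mathcal B_{\mathcal N})/n\to(1-\sigma)\log(1-\mu)-\mu\log\sigma$ in probability. The limit has the sign of $1-\mu-\sigma$.*

*Proof.* By (3), $\sum_i|P^0_{ii}-(1-m/n)|=o(n)$ w.h.p. The AM–GM inequality and (2) then give
$$\mathcal B_{\mathcal N}\le f(N)+m\log\tfrac sn+o(n),\qquad\mathcal B_\Gamma\le f(N)+(n-s)\log(1-\tfrac mn)+o(n).$$
The point $y=p\mathbf e$ attains both main terms. The sign follows because $\log(1-u)/u$ is strictly decreasing. ∎

So the root bounds cross at $n\approx m+s$. For $s=m$, this is the crossing at $n\approx2m$ observed in [20].

Next, let $\bar z:=\log\frac{s!}{(s-m)!}$ and $\Delta:=z-\bar z$.

**Theorem 5.**

(a) *For $s=m$, we have $\Delta\sim\sqrt{2Hn\log n}$.*

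(b) *For $\mu<\sigma$, we have $c\sqrt n\le\Delta\le C\sqrt n$ w.h.p.*

From now on, we assume that one of these two cases holds.

## 4 Counting subproblems

Let $K:=n^{3/4}\log n$. Let $(c_n,d)$ be one of $(\log n,1)$, $(1,1)$, $(n^{-1/2},3/2)$ and $(n^{-1},2)$. Let $h:\mathbb R_+^2\to\mathbb R_+$ be continuous, positively homogeneous of degree $d$, and not identically zero. We consider two conditions on a bound $\mathcal B$. Each concerns one subproblem at a time, chosen independently of $A$.

**(U)** Each nonterminal subproblem with $k\le K$ satisfies $\mathcal B\le\bar z+c_nh(a,b)+o(\sqrt n+c_nk^d)$ w.o.p.

**(L)** For each fixed $\epsilon>0$, each subproblem with $\min\{a,b\}\ge\epsilon k$ and $\epsilon\sqrt n\le c_nk^d\le\sqrt n\log n$ satisfies $\mathcal B\ge\bar z+c_nh(a,b)-o(c_nk^d)$ w.o.p.

**Lemma 6.** *Let $\mathcal B$ be monotone, and let*
$$\Lambda:=(\Delta/c_n)^{1/d}\,\min\{\alpha a+\beta b:(a,b)\in\mathbb R_+^2,\ h(a,b)\ge1\}.$$
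*Then (U) implies $L(\mathcal B)\ge(1-o(1))\Lambda$ w.h.p., and (L) implies $L(\mathcal B)\le(1+o(1))\Lambda$ w.h.p.*

*Proof.* Put $k_0:=(\Delta/c_n)^{1/d}$. By Thm. 5, w.h.p. $\log n=o(k_0)$ and $k_0=o(K)$.

Call a subproblem *exceptional* if it violates the assumed estimate. A subproblem is determined by $F$ and any one of its feasible solutions, so at most $\binom ns(n+1)^K$ subproblems have $k\le K$. Because $K\log n=o(n^{7/9})$, Markov's inequality shows that w.h.p. at most $\binom nse^{-K}$ are exceptional. This count does not refer to any tree.

In a given tree, a node is determined by its sequence of 0/1 branching decisions. So the number of nodes of type $(a,b)$ is at most $\nu(a,b):=\binom{n-k}{s-a}$. This quantity is nonincreasing in $a$ and in $b$, and for $k\le K$,
$$\nu(a,b)=\tbinom ns\exp\big(-(1+o(1))(\alpha a+\beta b)\big).$$

Assume (U), and fix a constant $M$ with $\min\{\alpha,\beta\}Mk_0\ge\Lambda$. A nonexceptional internal node with $k\le Mk_0$ has $c_nh(a,b)\ge(1-o(1))\Delta$, and hence $\alpha a+\beta b\ge(1-o(1))\Lambda$. Its type therefore has $\nu(a,b)\le\binom nse^{-(1-o(1))\Lambda}$. So does every type with $k>Mk_0$. There are at most $n^2$ nonterminal types, and the first claim follows.

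Assume (L), and fix $\epsilon'>0$. Choose $a^*,b^*>0$ with $h(a^*,b^*)>1$ and $k_0(\alpha a^*+\beta b^*)\le(1+\epsilon')\Lambda$. Let $(a,b):=(\lceil k_0a^*\rceil,\lceil k_0b^*\rceil)$. Extend $\mathcal T$ by branching until every leaf is terminal. The extension has exactly $\nu(a,b)$ nodes of type $(a,b)$, and at least half of them are nonexceptional. These have $\mathcal B>z$. By monotonicity so do their ancestors, and hence they belong to $\mathcal T$. Thus $L(\mathcal B)\le(1+\epsilon'+o(1))\Lambda$. ∎

## 5 Comparison of bounds for saturated designs

**Theorem 7.** *Let $s=m$ and $\ell_n:=\sqrt{8Hn/\log n}$. Then*
$$L(\mathcal B_{\mathcal N})\sim\beta\ell_n,\qquad L(\mathcal B_\Gamma)\sim\alpha\ell_n,\qquad L(\min\{\mathcal B_{\mathcal N},\mathcal B_\Gamma\})\sim(\alpha+\beta)\ell_n,$$
$$L(\mathcal B_{\mathrm r\Gamma})\sim\sqrt{2Hn\log n}\ \min_{u>0}\frac{\alpha+\beta u}{\log(1+u)} .$$

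*Proof.* For $J\subseteq J'\subseteq N$ with $|J|=m-a'$ and $|J'|=m+b'$, let
$$\Sigma(J,J'):=\log\sum_{J\subseteq S\subseteq J',\ |S|=m}e^{f(S)}.$$
Project the rows $J'\setminus J$ onto the orthogonal complement of the rows $J$. By Cauchy–Binet, $\Sigma(J,J')=\operatorname{ldet}(A_JA_J^\top)+\operatorname{ldet}(G^\top G)$, where $G$ is an $(a'+b')\times a'$ Gaussian matrix. By Lem. 3, w.o.p.
$$\Sigma(J,J')\le\bar z+\log\tbinom{a'+b'}{a'}+o(\sqrt n),\quad\text{with equality if }a',b'\ge n^{2/5}.\tag{8}$$

*The natural bound and the Γ-bound.* By Cauchy–Binet, their objectives are
$$\log\sum_Se^{f(S)}\prod_{i\in S}(1-\tilde Y_{ii})\qquad\text{and}\qquad\log\sum_Se^{f(S)}\prod_{i\notin S}\tilde Y_{ii}.$$
The first sum runs over all $S\subseteq R$, whether or not $S\supseteq F_1$. The second runs over all $S\supseteq F_1$, whether or not $S\subseteq R$. Bounding the products by 1, and evaluating at $y=p\mathbf e$, we get
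$$k\log(1-p)\le\mathcal B_{\mathcal N}-\Sigma(\emptyset,R)\le0,\qquad k\log p\le\mathcal B_\Gamma-\Sigma(F_1,N)\le0.$$

Now $\log\binom{m+b}b\le\frac b2\log n+b\log(e\sqrt n/b)$. The last term is at most $o(\sqrt n)$ if $b\le\sqrt n/\log^2n$, and at most $O(k\log\log n)$ otherwise. Conversely, for $b\le\sqrt n$,
$$\log\tbinom{m+b}b\ge b\log(m/b)\ge\tfrac b2\log n-O(k).$$
So $\mathcal B_{\mathcal N}$ satisfies (U) and (L) with $(c_n,d)=(\log n,1)$ and $h=b/2$. The same computation with $\binom{n-m+a}a$ gives $h=a/2$ for $\mathcal B_\Gamma$. The minimum of the two bounds then has $h=\min\{a,b\}/2$.

*The refactored bound.* Here $P$ has rank $b$. Its range is uniformly distributed in $\mathbb R^k$, because the law of $A$ is invariant under rotations of the rows $F$. Let $Q\in\mathbb R^{k\times b}$ be an orthonormal basis of this range. The product of the nonzero eigenvalues of $P$ is $\sum_{|T|=b}\det P_{T,T}$, so
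$$\mathcal B_{\mathrm r\Gamma}=\Sigma(F_1,R)+\max\operatorname{ldet}(Q^\top YQ).$$
Let $g:=\|\operatorname{diag}(QQ^\top)-p\mathbf e\|_2$. Evaluating at $p\mathbf e$, and using the tangent plane there, gives
$$b\log p\le\max\operatorname{ldet}(Q^\top YQ)\le\min\{0,\ b\log p+g\sqrt b/p\}.$$
By (3) and (4), $g\le2n^{7/18}/\sqrt k$ w.o.p. If $p\ge n^{-1/9}$, then $g\sqrt b/p\le2n^{4/9}$. Otherwise $b\log p=o(k)$. In both cases the maximum is $b\log p+o(\sqrt n+k)$.

By (8) and Stirling's formula, (U) and (L) hold with $(c_n,d)=(1,1)$ and $h=a\log(1+b/a)$. All four claims now follow from Lem. 6 and Thm. 5(a). ∎

**Corollary 8.** *Let $s=m$ and $\mu\ne1/2$. W.h.p., whichever of $\mathcal B_{\mathcal N}$ and $\mathcal B_\Gamma$ is worse at the root is worse by $\Theta(n)$. Yet each of its trees is smaller than each tree of the other bound, by a factor $\exp\big((|\alpha-\beta|+o(1))\ell_n\big)$.*

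*Proof.* By Prop. 4, the Γ-bound is worse at the root exactly when $\mu<1/2$, that is, when $\alpha>\beta$. Apply Thm. 7. ∎

## 6 Comparison of bounds for unsaturated designs

In this section $\mu<\sigma$. We put $\rho:=\mu/\sigma$ and $\kappa:=\mu/(\sigma(\sigma-\mu))$. For a nonterminal subproblem with $k\le K$, let
$$r:=s+b,\qquad\theta:=1-\frac mr,\qquad v:=\frac m{r(r-m)},\qquad\eta:=n^{-1/9},$$
$$E:=P/\theta-I,\qquad\zeta:=f(R)+b\log\theta .$$
Note that $\theta\to1-\rho$ and $nv\to\kappa$.

**Lemma 9.** *W.o.p., we have $\|E\|\le\eta$, and each of the following is $o(\sqrt n)$:*
$$\sum_i|E_{ii}|,\qquad\sum_i|(E^2)_{ii}-vk|,\qquad\eta\|E\|_F^2,\qquad\zeta-\bar z-vb^2/2 .$$

*Proof.* The matrix $P$ is a principal submatrix of a uniform projector of rank $\theta r$ on $\mathbb R^r$. By (4), any 1-Lipschitz function of $E$ has variance $O(1/n)$ and is w.o.p. within $\eta/2$ of its mean. Applying this to $u^\top Eu$, for $u$ in a $\frac14$-net of at most $9^k$ unit vectors, gives $\|E\|\le\eta$.

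By (3), $\mathbb EE_{ii}^2=O(1/n)$ and $\mathbb E\|E_{i\cdot}\|_2^2=(k+O(1))v$. With the variance bound, this gives $\mathbb E(\|E_{i\cdot}\|_2-\sqrt{vk})^2=O(1/n)$. The 1-Lipschitz functions
$$\|\operatorname{diag}E\|_2\qquad\text{and}\qquad\Big(\sum_i\big(\|E_{i\cdot}\|_2-\sqrt{vk}\big)^2\Big)^{1/2}$$
therefore have means $O(\sqrt{k/n})=o(\eta)$, and are w.o.p. at most $\eta$. By Cauchy–Schwarz, the first two quantities are at most $\sqrt k\,\eta$ and $2k\sqrt v\,\eta+\eta^2$. Consequently, $\|E\|_F^2=vk^2+o(\sqrt n)=O(\sqrt n\log^2n)$, which handles the third.

Finally, by Lem. 3,
$$f(R)-\bar z=\sum_{j=0}^{b-1}\log\frac{r-j}{r-j-m}+o(\sqrt n)=-b\log\theta+v\tbinom b2+O(b^3/n^2)+o(\sqrt n).\qquad∎$$

Let $\omega(p)$ be the integral, over $[1-p,1]$, of the quantile function of the semicircle law on $[-2,2]$.

**Theorem 10.** *Let $\mu<\sigma$ and $D:=\sqrt{2n\Delta/\kappa}$, so that $D=\Theta(n^{3/4})$ w.h.p. Then, w.h.p.:*

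(a) $\displaystyle L(\mathcal B_{\mathcal N})\sim\Delta\min_{0<p<1}\frac{\alpha(1-p)+\beta p}{\log(1-\rho p)-p\log(1-\rho)}=\Theta(n^{1/2})$.

(b) $L(\mathcal B_\Gamma)=\Theta(n^{1/2})$.

(c) $\displaystyle L(\mathcal B_{\mathcal S})\sim\Big(\frac{n\Delta^2}\kappa\Big)^{1/3}\min_{0<p<1}\frac{\alpha(1-p)+\beta p}{\omega(p)^{2/3}}=\Theta(n^{2/3})$.

(d) $L(\mathcal B_{\mathrm r\Gamma})\sim\beta D$ *and* $L(\mathcal B_{\rm Fu})\sim L(\mathcal B_{\mathcal H})\sim\alpha D$.

(e) $L(\mathcal B_{\rm linx})\sim2\sqrt{\alpha\beta}\,D$.

(f) $L(\min\{\mathcal B_{\mathrm r\Gamma},\mathcal B_{\mathcal H}\})\sim(\alpha+\beta)D$, *and the same holds for the minimum of all seven bounds.*

*Proof.* We verify (U) and (L), working on the event of Lem. 9. The claims then follow from Lem. 6 and Thm. 5(b).

(a) The matrix in the natural bound is $I-(1-\theta)Y+\theta Y^{1/2}EY^{1/2}$, and $I-(1-\theta)Y\succeq\theta I$. So its log-determinant is $\sum_i\log(1-(1-\theta)y_i)+O(k\eta)$. The sum is largest at $p\mathbf e$. Hence
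$$\mathcal B_{\mathcal N}=\bar z+k\log(1-\rho p)-b\log(1-\rho)+o(\sqrt n+k),\tag{9}$$
and we take $(c_n,d)=(1,1)$.

(b) Again take $(c_n,d)=(1,1)$. Let $t:=n-s$, and let $B$ be the principal submatrix of $P^0$ indexed by $N\setminus F_1$. It has order $t+a$. By Lem. 3,
$$f(N)+\operatorname{ldet}B=f(F_1)=\bar z+a\log(1-\rho)+o(\sqrt n+k).$$
By (5), w.o.p. $\lambda_{\min}(B)\ge\sigma_{\min}(A_{F_1})^2/\|A\|^2\ge c$. The factorization bound is at most the spectral bound [4], that is, $\mathcal B_\Gamma\le f(N)+\sum_{i\le t}\log\lambda_i(B)$. So (U) holds with $h=Ca$.

For (L), we use that the spectral distribution of $B$ converges to the Wachter law [6,24]. The left endpoint of its support is
$$\lambda_-=\big(\sqrt{\sigma(1-\mu)}-\sqrt{\mu(1-\sigma)}\big)^2<\frac{(\sigma-\mu)^2}{\sigma(1-\mu)}<1-\rho.$$
Fix $\lambda_-<\delta_0<\delta_1<1-\rho$. The function $\sum_i(\delta_0-\lambda_i(B))^+$ is $\sqrt n$-Lipschitz and has mean at least $cn$. By (4), w.o.p. $\Omega(n)$ eigenvalues of $B$ are below $\delta_0$.

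The same then holds for the nonzero block $M$ of $\tilde Y^{1/2}P^0\tilde Y^{1/2}$ at $y=p\mathbf e$. The minimizer in (1) satisfies $\sum_i(1-\lambda_i(M)/\delta)^+=a=o(n)$, so $\delta\le\delta_1$. Using $\psi(u)\ge1+\log u$ and $k\log p\ge-a-a^2/b$, we get
$$\Gamma_t(M)\ge\operatorname{ldet}M+a-a\log\delta\ge\operatorname{ldet}B-a^2/b-a\log\delta_1 .$$
Also $\mathcal B_\Gamma\ge\bar z-o(\sqrt n)$, by Lem. 3 applied to one feasible solution. So (L) holds with $h=\big(a\log\frac{1-\rho}{\delta_1}-a^2/b\big)^+$, extended by zero to $b=0$.

(c) We have $\mathcal B_{\mathcal S}=\bar z+\sum_{i\le b}\lambda_i(E)+O(k^2/n)+o(\sqrt n)$. For $k\le n^{3/5}$, the sum is $O(k\eta)=o(\sqrt n)$.

For $n^{3/5}\le k\le K$, the matrix $P$ is a real Jacobi matrix whose two parameters have order $n$, where $k=o(n)$ and $n=O(k^{5/3})$. In this regime, the spectral distribution of $E/\sqrt{vk}$ converges to the semicircle law on $[-2,2]$ (see [10, Ex. 3.4]). Its second moment has bounded expectation, so the mean of the sum is $\sqrt v\,k^{3/2}(\omega(p)+o(1))$. The sum is $\sqrt k$-Lipschitz, so it is w.o.p. within $\sqrt k\,\eta$ of its mean. In both cases,
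$$\mathcal B_{\mathcal S}=\bar z+\sqrt{\kappa/n}\;k^{3/2}\omega(p)+o(\sqrt n+k^{3/2}/\sqrt n),\tag{10}$$
and we take $(c_n,d)=(n^{-1/2},3/2)$.

In the remaining parts, $(c_n,d)=(n^{-1},2)$.

(d) By (2), $\Gamma_b(Y^{1/2}(I+E)Y^{1/2})\le\sum_iy_iE_{ii}=o(\sqrt n)$. If $p\le1-\epsilon$, the first inequality in (2) is tight at $p\mathbf e$, where the value is $b\log(1+\operatorname{Tr}E/k)=o(\sqrt n)$. So $\mathcal B_{\mathrm r\Gamma}\le\zeta+o(\sqrt n)$, with equality if $p\le1-\epsilon$. This gives $h=\kappa b^2/2$.

Next, let $E':=(I+E)^{-1}-I=-E+E^2-E^3(I+E)^{-1}$. By Lem. 9, $\|E'\|\le2\eta$ and $\sum_i|E'_{ii}-vk|=o(\sqrt n)$. Hence
$$\sum_{i\le a}\log d_i(I+E')=vak+o(\sqrt n).$$
The argument just used gives $\max\Gamma_a(X^{1/2}(I+E')X^{1/2})\le vak+o(\sqrt n)$, with equality if $p\ge\epsilon$. To obtain $\mathcal B_{\mathcal H}$ and $\mathcal B_{\rm Fu}$, we add
$$f(F_1)-a\log\theta=\zeta+\operatorname{ldet}(I+E)=\bar z+v(b^2-k^2)/2+o(\sqrt n).$$
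Because $b^2-k^2+2ak=a^2$, both bounds have $h=\kappa a^2/2$.

(e) Absorbing $\theta^2$ into $\gamma$, we may replace $(f(R),P)$ by $(\zeta,I+E)$.

For (U), take $\gamma=1$. The matrix is then $I+Z$, with $Z:=EY+YE+EYE$. Up to errors $o(\sqrt n)$, uniformly in $y$, Lem. 9 gives
$$\operatorname{ldet}(I+Z)=\operatorname{Tr}Z-\tfrac12\|Z\|_F^2,\qquad\operatorname{Tr}Z=vkb,$$
$$\|Z\|_F^2=\sum_{i,j}(y_i+y_j)^2E_{ij}^2\ge\sum_{i,j}\big(4p(y_i+y_j)-4p^2\big)E_{ij}^2=4vb^2.$$
So $\mathcal B_{\rm linx}\le\zeta+vkb/2-vb^2+o(\sqrt n)=\bar z+vab/2+o(\sqrt n)$.

For (L), take $y=p\mathbf e$. Let $w_i:=2\log(1+\lambda_i(E))$ and $\varphi(x):=\log(pe^x+1-p)-px$. The objective, less $\zeta$, is
$$\tfrac12\sum_i\big(\varphi(\log\gamma+w_i)+pw_i\big).$$
The function $\varphi$ is convex with minimum at 0, so the best $\gamma$ has $|\log\gamma|\le\max_i|w_i|\le3\eta$. For $|x|\le6\eta$, we have $\varphi(x)=\frac12p(1-p)x^2(1+O(\eta))$. By Lem. 9,
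$$\sum_iw_i=-vk^2+o(\sqrt n),\qquad\sum_iw_i^2=4vk^2+o(\sqrt n),\qquad\eta\Big|\sum_iw_i\Big|=o(\sqrt n).$$
So $\mathcal B_{\rm linx}\ge\zeta+vab-vkb/2-o(\sqrt n)=\bar z+vab/2-o(\sqrt n)$. This gives $h=\kappa ab/2$.

(f) By (d), the minimum of the two bounds has $h=\kappa\min\{a,b\}^2/2$. The other five bounds satisfy (L) with this $h$, by (d), (e), (9), (10) and $\mathcal B_\Gamma\ge\mathcal B_{\mathrm r\Gamma}$. ∎

**Remark 11.** To leading order, the excess $vab/2$ of linx over $\bar z$ is the geometric mean of the excesses of $\mathcal B_{\mathrm r\Gamma}$ and $\mathcal B_{\rm Fu}$. So, to this order, linx never beats both at a subproblem. Nevertheless, it gives a smaller tree than either whenever $1/4<\alpha/\beta<4$, which includes $0.28\le\sigma\le0.72$.

## 7 Conclusion

On large Gaussian instances, the size of the tree is decided by subproblems with $o(n)$ free variables. The leading term of $L$ depends on how a bound handles fixed variables. It does not depend on the branching rule or on variable fixing, and the root gap does not predict it. This supports the proposal in [20] to combine bounds and to use Data-Fusion bounds, and it shows that refactoring saves a superpolynomial factor.

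The results are asymptotic. The reversal in Cor. 8 is driven by a factor $\log n$, and it is not seen at the sizes $n\le60$ tested in [20]. For $\mu<\sigma$, we have determined only the order of $\Delta$ and of $L(\mathcal B_\Gamma)$, although the ratios among the exponents in Thm. 10(d–f) are explicit.

## Appendix

We prove Thm. 5, beginning with $s=m$. For $|S|=m$ and $1\le j\le m$, let $\Pi_j(S)$ be the orthogonal projector onto the vectors of $\mathbb R^n$ that are supported on $S$ and orthogonal to the first $m-j$ columns of $A$. It has rank $j$. Let $g_j$ be column $m-j+1$ of $A$, and put $q_j(S):=g_j^\top\Pi_j(S)g_j$.

We reveal the columns in the order $j=m,\dots,1$. Given the earlier columns, $q_j(S)$ is $\chi_j^2$-distributed. By Gram–Schmidt,
$$f(S)-\bar z=\sum_{j=1}^m\log(q_j(S)/j).$$
Let $j_0:=\lceil\sqrt n\rceil$.

**Lemma 12.** *Fix $\delta>0$. There is a $C$ such that, w.h.p., $\operatorname{Tr}(\Pi_j(S)\Pi_j(S'))\le Cj^2/n$ for all $j\ge j_0$ and all $S,S'$ with $|S\setminus S'|\ge\delta n$.*

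*Proof.* The trace is at most $j$, so assume $j\le m/2$. Let $d:=|S\setminus S'|$ and $J:=S\cap S'$. The vectors supported on $S\cup S'$ and orthogonal to the first $m-j$ columns form a uniform subspace of $\mathbb R^{S\cup S'}$ of dimension $d+j$. Realize it as the range of an $(m+d)\times(d+j)$ Gaussian matrix $G$.

Let $Q$ and $Q'$ be orthonormal bases of the kernels of $G_{S'\setminus S}$ and $G_{S\setminus S'}$. Then $GQ$ and $GQ'$ span the ranges of $\Pi_j(S)$ and $\Pi_j(S')$, and the nonzero rows of each form an $m\times j$ Gaussian matrix. With $B:=Q^\top G_J^\top G_J$, we have $(GQ)^\top GQ'=BQ'$. So
$$\operatorname{Tr}(\Pi_j(S)\Pi_j(S'))^{1/2}\le\frac{\|BQ'\|_F}{\sigma_{\min}(GQ)\,\sigma_{\min}(GQ')}.$$

The range of $Q'$ is uniform and independent of $B$. Hence $\mathbb E(\|BQ'\|_F^2\mid B)\le\|B\|^2j^2/(\delta n)$. By (4), (5) and (6), with suitable constants, each of the following fails with probability at most $6^{-n}$:
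$$\|BQ'\|_F\le C\|B\|(j/\sqrt n+1),\qquad\|B\|\le Cn,\qquad\sigma_{\min}(GQ)\,\sigma_{\min}(GQ')\ge cn.$$
Take a union bound over the at most $n4^n$ triples $(j,S,S')$. ∎

*Proof (of Thm. 5(a)).* Let $\lambda:=\sqrt{n/\log n}$ and $V(S):=\lambda\sum_{j\ge j_0}(q_j(S)/j-1)$. We have $\lambda/j_0\to0$ and $\sum_{j=j_0}^m1/j\sim\frac12\log n$. So, for fixed $\tau>0$,
$$\log\mathbb Ee^{\tau V(S)}=\sum_{j\ge j_0}\Big(-\frac j2\log\Big(1-\frac{2\tau\lambda}j\Big)-\tau\lambda\Big)=\Big(\frac{\tau^2}2+o(1)\Big)n.\tag{11}$$

*Upper bound.* Because $\binom nm=e^{(H+o(1))n}$, (11) with $\tau=\sqrt{2H}$ gives $\max_SV(S)\le(\sqrt{2H}+o(1))n$ w.h.p. The sum $\sum_{j<j_0}q_j(S)$ is chi-squared with at most $n$ degrees of freedom, so w.h.p. it is at most $Cn$ for all $S$. Using $\log u\le u-1$,
$$f(S)-\bar z\le\frac{V(S)}\lambda+\sum_{j<j_0}\Big(\frac{q_j(S)}{j_0}+\log\frac{j_0}j\Big)\le(1+o(1))\sqrt{2Hn\log n}.$$

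*A martingale for the lower bound.* Fix $0<\tau<\sqrt{2H}$ and $H'\in(\tau^2/2,H)$. Let $\mathcal C$ be a maximal family of $m$-sets with $|S\setminus S'|\ge\delta n$ for distinct members. Each member excludes at most $\big(\sum_{i<\delta n}\binom ni\big)^2$ sets, so $|\mathcal C|\ge e^{H'n}$ for a small fixed $\delta$. For $j\ge j_0$, put $t_j:=\tau\lambda/j=o(1)$ and
$$w_j(S):=(1-2t_j)^{j/2}e^{t_jq_j(S)},\qquad M_j(S):=\prod_{i=j}^mw_i(S),\qquad Z_j:=\frac1{|\mathcal C|}\sum_{S\in\mathcal C}M_j(S).$$
As $j$ decreases from $m+1$, each $M_j(S)$ is a martingale starting at 1, and $M_{j_0}(S)=e^{\tau V(S)}/\mathbb Ee^{\tau V(S)}$.

Doob's inequality with exponent $1+\gamma$, together with (11), gives
$$\mathbb P\Big(\max_{j,\,S\in\mathcal C}M_j(S)>|\mathcal C|e^{-2\epsilon n}\Big)\le\exp\Big(n\big(-\gamma H'+\gamma(1+\gamma)\tfrac{\tau^2}2+2\epsilon(1+\gamma)+o(1)\big)\Big).$$
Fix $\gamma>0$, and then $\epsilon>0$, so small that this tends to 0. Call step $j$ *good* if

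1. $Z_{j+1}\ge e^{-\epsilon n}$;
2. $M_{j+1}(S)\le|\mathcal C|e^{-2\epsilon n}$ for all $S\in\mathcal C$;
3. the inequalities of Lem. 12 hold for this $j$.

This depends only on the columns before $g_j$. W.h.p., conditions 2 and 3 hold at all steps.

*One good step.* Condition on the earlier columns. We have
$$U_j:=Z_j/Z_{j+1}=\sum_{S\in\mathcal C}\pi(S)w_j(S),$$
where $\pi$ is a probability vector with entries at most $e^{-\epsilon n}$. So $\mathbb EU_j=1$.

Let $\varrho_1,\dots,\varrho_j$ be the cosines of the principal angles between the ranges of $\Pi_j(S)$ and $\Pi_j(S')$. Apart from zeros, the sum of the two projectors has eigenvalues $1\pm\varrho_i$. Hence
$$\mathbb E\,w_j(S)w_j(S')=\prod_i\Big(1-\frac{4t_j^2\varrho_i^2}{(1-2t_j)^2}\Big)^{-1/2}\le\exp\big(Ct_j^2\operatorname{Tr}(\Pi_j(S)\Pi_j(S'))\big).$$
This is $1+O(1/\log n)$ for $S\ne S'$, and $e^{O(\sqrt n)}$ for $S=S'$. Therefore $\operatorname{Var}U_j=o(1)$ uniformly, and the median of $\log U_j$ is $o(1)$.

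Now $\log U_j$ is a convex function of $g_j$, being a log-sum-exp of convex quadratics. The mean of a convex function of a Gaussian vector is at least its median [16], so $\mathbb E\log U_j\ge-o(1)$. Also $\mathbb E(\log U_j)^+\le\mathbb E|U_j-1|=o(1)$. Thus $\mathbb E(\log U_j)^-=o(1)$.

*All steps.* It follows that the sum of $(\log U_j)^-$ over the good steps is $o(n)$ w.h.p. By induction on the steps, w.h.p. condition 1 never fails, and $Z_{j_0}\ge e^{-o(n)}$.

For fixed $0<\tau'<\tau$, the expected contribution to $Z_{j_0}$ of the sets with $V(S)\le\tau'n$ is at most
$$e^{(\tau-\tau')\tau'n}\,\mathbb Ee^{\tau'V}/\mathbb Ee^{\tau V}=\exp\big(-((\tau-\tau')^2/2+o(1))n\big).$$
So w.h.p. some $S$ has $V(S)>\tau'n$. Here $\tau'$ may be arbitrarily close to $\sqrt{2H}$.

*Returning to $f$.* Let $e_j(S):=q_j(S)/j-1-\log(q_j(S)/j)\ge0$. Chernoff's bound gives $\mathbb P(je_j/2>u)\le2e^{-u}$, so $\mathbb E\exp(je_j/4)\le3$. By independence and a union bound,
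$$\mathbb P\Big(\max_S\sum_{j\ge j_0}e_j(S)>8n/j_0\Big)\le2^n3^ne^{-2n}\to0.$$
Let $S^*$ maximize $V$. It depends only on the columns $g_j$ with $j\ge j_0$. So $\sum_{j<j_0}\log(q_j(S^*)/j)$ has mean and variance $O(\log n)$. Therefore, w.h.p.,
$$\Delta\ge V(S^*)/\lambda-O(\sqrt n)\ge(1-o(1))\sqrt{2Hn\log n}.\qquad∎$$

*Proof (of Thm. 5(b)).* Because $\sum_{s-m<j\le s}1/j=O(1)$, (7) gives $\mathbb Ee^{\sqrt n(f(S)-\bar z)}\le e^{Cn}$. A union bound yields $\Delta=O(\sqrt n)$ w.h.p.

For the lower bound, write row $i$ of $A$ as $e^{\xi_i/2}u_i^\top$ with $\|u_i\|_2^2=m$. The $\xi_i$ and the $u_i$ are independent. Let $S$ index the $s$ largest $\xi_i$. The variables $\sqrt{m/2}\,\xi_i$ are i.i.d., have bounded second moments, and converge in law to a standard normal. So $\sum_{i\in S}\xi_i\ge c\sqrt n$ w.h.p., while $\mathbb E\sum_i\xi_i^2=O(1)$.

Let $B:=\sum_{i\in S}u_iu_i^\top$ and $l_i:=u_i^\top B^{-1}u_i$. Given $\xi$, the $l_i$ with $i\in S$ are exchangeable, lie in $[0,1]$, and sum to $m$. By Cauchy–Binet, $\operatorname{ldet}\sum_{i\in S}e^{x_i}u_iu_i^\top$ is convex in $x$, so
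$$f(S)\ge\operatorname{ldet}B+\sum_{i\in S}l_i\xi_i .$$
Given $\xi$, the last sum has mean $\frac ms\sum_{i\in S}\xi_i$ and variance at most $\sum_i\xi_i^2$. So it is at least $c\sqrt n$ w.h.p.

Finally, let $\xi'$ be a copy of $\xi$, independent of $A$. By concavity of ldet,
$$\operatorname{ldet}\sum_{i\in S}e^{\xi_i'}u_iu_i^\top\le\operatorname{ldet}B+\sum_{i\in S}l_i(e^{\xi_i'}-1).$$
The left side is $\bar z+o(\sqrt n)$ w.h.p., by Lem. 3. The last sum has mean 0 and variance at most $2s/m$. So $\operatorname{ldet}B\ge\bar z-o(\sqrt n)$ w.h.p., and the result follows. ∎
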